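# Time, Memory and Guesses in Attractor-Based Parity Game Solving

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursive algorithm, priority promotion and tangle learning solve parity games by repeatedly decomposing them into attractors. They are slowed down by distractions, vertices whose priority lures a player who in fact loses them. Two remedies suggest themselves: remember more of the tangles that expose distractions, or guess the distractions without waiting for a proof.

We determine what these remedies can achieve, up to a logarithmic factor in the exponent. We define a calculus that contains the three algorithms, in which new cycles are certified only by the highest priority of a subgame. A solver may store $M$ tangles per vertex, may assume the winners of $g$ vertices in each decomposition, and makes all choices optimally. With $\rho=2+g+\min(\log M,\sqrt m)$, its worst-case number of moves on games with $m\ge g$ edges lies between $2^{\Omega(m/\rho)}$ and $2^{O(m\log\rho/\rho)}$. Hence every promotion policy that keeps a constant number of decompositions needs $2^{\Omega(m)}$ steps, and tangle learning with polynomial memory needs $2^{\Omega(m/\log m)}$ steps. A solver in the calculus that makes polynomially many moves must guess $\Omega(m/\log m)$ vertices at once, however much it remembers.

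## 1 Introduction

In a parity game, the players Even and Odd push a token forever through a finite graph whose vertices carry priorities. Even wins exactly when the highest recurring priority is even. These games are the algorithmic core of model checking and synthesis for the modal $\mu$-calculus. They can be solved in quasi-polynomial time [6] and, by a recent numerical method, in polynomial time of high degree (see [7]).

The leading solvers in experiments [9] are of a different kind. The recursive algorithm [20], priority promotion [2] and tangle learning [8] assume that the highest priority is good for the player of its parity, remove its attractor, and continue below. A vertex for which this assumption fails is a *distraction*. These algorithms recognize a distraction only after finding a *tangle* of the opponent that attracts it, that is, a strongly connected subgraph in which the opponent wins all cycles.

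Van Dijk's Two Counters games [10] exploit this to force $2^{\Omega(\sqrt m)}$ steps on games with $m$ edges. That result, supported by experiments and proof sketches, concerns specific algorithms. It leaves open whether the method can be repaired by a better choice of what to remember, or by guessing some distractions.

We answer this for all such choices at once. Section 3 defines a calculus in which a solver with *memory* $M$ stores at most $M$ tangles through each vertex. A solver with $g$ *guesses* may hand any $g$ vertices to any players in each decomposition. Let $\mathrm{Moves}(m,g,M)$ be the maximum, over games with at most $m$ edges, of the length of a shortest run that solves the game.

**Theorem 1.** *There are constants $c,C>0$ such that for all $m\ge2$, $0\le g\le m$ and $1\le M\le\infty$,*
$$\frac{cm}{\rho}-1\ \le\ \log\mathrm{Moves}(m,g,M)\ \le\ \frac{Cm\log\rho}{\rho},\qquad \rho=2+g+\min(\log M,\sqrt m).$$
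*The lower bound holds on games of bounded out-degree, which depend only on $m$ and $\rho$.*

So one guess is worth about as much as doubling the memory, until the memory reaches $2^{\sqrt m}$. With the simulations of Section 3, the lower bound gives the following.

**Corollary 2.** *In the worst case over games with $m$ edges:*

1. *Priority promotion needs time $2^{\Omega(m)}$ under every policy that keeps a constant number of decompositions. This includes region recovery and delayed promotion.*
2. *Tangle learning that keeps polynomially many tangles needs time $2^{\Omega(m/\log m)}$, whichever tangles it keeps.*
3. *A solver in the calculus that makes polynomially many moves needs $\Omega(m/\log m)$ guesses in a single decomposition, even with unbounded memory.*

The lower bound is the main result. It starts from the intertwined counters of [10], which we make resistant to solvers that ignore tangles on purpose and to arbitrary wrong assumptions. The upper bound adapts an argument of Jurdziński, Paterson and Zwick [14]. The theorem does not apply to algorithms that obtain strategies from valuations, such as strategy iteration or progress measures.

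## 2 Preliminaries

A parity game $G=(V_0,V_1,E,\mathsf{pr})$ has vertices $V=V_0\cup V_1$, owned by player $0$ (Even) and player $1$ (Odd), and priorities $\mathsf{pr}:V\to\mathbb N$. Every vertex has a successor. We write $n=|V|$, $m=|E|$, $\bar\alpha=1-\alpha$, and $\mathsf{pr}(X)$ for the highest priority in $X$. A cycle is won by the parity of its highest priority. Logarithms are binary.

A *subgame* is a set $U\subseteq V$ in which every vertex has a successor. The *attractor* $\mathit{Attr}^U_\alpha(X)$ is obtained from $X$ by repeatedly adding a vertex of $U$ that either belongs to $\alpha$ and has a successor in the set, or belongs to $\bar\alpha$ and has all its successors in $U$ in the set. The *attractor strategy* sends each added $\alpha$-vertex to such an earlier successor. The complement of an attractor is a subgame.

For a positional strategy $\sigma$ of $\alpha$, the graph $G[X,\sigma]$ has the vertices $X$ and, between them, the edges of $\sigma$ and all edges of $\bar\alpha$. Its *components* are its strongly connected components that contain a cycle.

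Suppose that $\sigma$ sends every $\alpha$-vertex of $X$ into $X$ and that $\alpha$ wins all cycles of $G[X,\sigma]$. Then $(X,\sigma)$ is

- an *$\alpha$-dominion of $U$* if $X\subseteq U$ and $\bar\alpha$ has no edge from $X$ to $U\setminus X$;
- an *$\alpha$-tangle* if $G[X,\sigma]$ is strongly connected and has a cycle.

We often leave $\sigma$ implicit. A tangle is *closed in $U$* if it is a dominion of $U$. A *subtangle* of $(T,\sigma)$ is a tangle $(T',\sigma')$ of the same player with $T'\subseteq T$ and $\sigma'\subseteq\sigma$.

We use three standard facts about an $\alpha$-dominion $D$. Its bottom components are closed tangles. What remains of it after removing an $\alpha$-attractor is an $\alpha$-dominion of the remaining subgame. The $\bar\alpha$-attractor of a set disjoint from $D$ is disjoint from $D$.

## 3 Attractor-Based Solvers

A solver maintains a subgame $U$, initially $V$, and a store of tangles, initially empty. A tangle is *known* if it is a subtangle of a stored tangle. A tangle $T\subseteq U$ is *learnable* if all its subtangles of priority below $\mathsf{pr}(U)$ are known.

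**Definition 1.** A *run* is a sequence of the following moves.

- **Trust.** For $p=\mathsf{pr}(U)$ and $\alpha=p\bmod2$, remove from $U$ the $\alpha$-attractor of all vertices of priority $p$.
- **Guess.** For any $v\in U$ and any player $\alpha$, remove $\mathit{Attr}^U_\alpha(\{v\})$.
- **Attract.** For a known $\alpha$-tangle $T$ that is closed in $U$, remove $\mathit{Attr}^U_\alpha(T)$.
- **Learn.** Replace the store by any set of known or learnable tangles.
- **Restart.** Set $U:=V$.

The restarts divide a run into *descents*, each of which builds one decomposition. A run *solves* the game if its last descent reaches $U=\emptyset$ without trust or guess moves. It has *$g$ guesses* if no descent has more than $g$ guess moves. It has *memory $M$* if no vertex ever lies in more than $M$ stored tangles.

The solver need not attract a tangle that it knows, and it may forget tangles at any time. It can return to an earlier subgame of the current descent in $O(n)$ moves, by restarting and repeating the removals, provided that the tangles involved are still known. We call a dominion *known* if its components are known.

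**Lemma 1.** *If $D$ is a known $\alpha$-dominion of $U$, then at most $|D|$ attract moves remove exactly $\mathit{Attr}^U_\alpha(D)$.*

*Proof.* As long as part of $D$ remains, attract one of its bottom components, which is a known closed tangle. The removed set stays inside $\mathit{Attr}^U_\alpha(D)$. In the end it contains $D$ and attracts nothing further. ∎

**Lemma 2.** *The recursive algorithm, priority promotion and tangle learning yield solving runs without guesses, with $O(n)$ moves per attractor computation. The memory is, respectively, $1$, the number of decompositions kept, and at most the number of tangles kept.*

*Proof.* For the *recursive algorithm*, we store the components of the strategies on the winning regions that the active calls currently hold. These regions are pairwise disjoint. A first recursive call is entered by a trust move and a second one by Lemma 1. New cycles arise only when the attractor $A$ of the highest priority is added to the winning region of its player. A cycle that avoids this priority cannot meet $A$, so the new components are learnable.

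The other two algorithms work with regions. Let $p\ge\mathsf{pr}(U)$ have parity $\alpha$, and let $X$ be the vertices of $U$ with priority $p$. A *region* is a set $Z$ with $X\subseteq Z\subseteq U$ and a strategy $\sigma$ that sends the $\alpha$-vertices of $Z\setminus X$ into $Z$, such that $\bar\alpha$ has no edge from $Z\setminus X$ to $U\setminus Z$. It is *known* if the components of $G[Z\setminus X,\sigma]$ are known $\alpha$-tangles.

The attractor of a known region is removed by a trust move, if $X\neq\emptyset$, followed by Lemma 1. If a known region is closed, meaning that $\sigma$ extends to a dominion on $Z$, then the components of this dominion are learnable. It therefore suffices to keep all regions known, together with the dominions already removed from the game.

*Priority promotion* extends regions by attractors and merges closed regions into higher ones. A *policy* decides when to merge and which regions to reset. We require only that what is kept of a region is still a region under its old strategy when the search returns to it. The policies of [2–4] have this form, and delayed promotion keeps two decompositions. We learn the components of a region when it is found closed. Extending and merging then create no unknown cycle avoiding $X$, since the added part can be entered from the old part only through $X$. The regions of one decomposition are disjoint.

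*Tangle learning* builds a region from $X$ by adding single vertices and the missing parts of stored tangles. Again, an added part can be entered from the earlier parts only through $X$. So every cycle that avoids $X$ lies in one stored tangle, and the region is known. ∎

## 4 Remembering and Guessing Distractions

The *weight* of a set of vertices is the sum of their out-degrees in $G$. Both memory and guesses make tangles of small weight cheap.

**Lemma 3.** *Let $T$ be a closed $\alpha$-tangle of the current subgame. In $O(n|T|)$ moves, guessing only successors of vertices of $T$, a solver can turn $T$ into a known dominion, possibly with another strategy. The additional tangles stored at any time are disjoint subsets of $T$.*

*Proof.* We use induction on $|T|$. Guess for $\bar\alpha$, one by one, the remaining successors of $T$ outside $T$. This removes nothing from $T$. Now no edge leaves $T$, so no attractor of outside vertices meets $T$. Trust until reaching a subgame $U_1$ with $\mathsf{pr}(U_1)=\mathsf{pr}(T)$, and then trust once more.

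What is left of $T$ is an $\alpha$-dominion. Repeatedly take a closed tangle in it, apply the induction hypothesis, return to the subgame before that application, and remove the tangle by Lemma 1. Combine the strategies so obtained with the attractor strategies, and choose any moves inside $T$ at the highest vertices. This strategy wins $T$, and its components are learnable in $U_1$. Return to $U_1$ and store these components in place of the smaller tangles.

The recursive applications concern disjoint subsets of $T$ that omit its highest vertices. So there are at most $|T|$ applications in total, and each accounts for $O(n)$ moves. ∎

**Lemma 4.** *For every integer $w\ge1$, every game with $m$ edges is solved by*

*(a) a run with $w$ guesses, memory $1$ and $m^{O(1)}(ew)^{m/w}$ moves, and by*

*(b) a run with no guesses, memory $2^w+1$ and $m^{O(1)}2^w(ew)^{m/w}$ moves.*

*Proof.* Call a tangle *light* if its weight is at most $w$. We run the recursive algorithm, but each call begins by removing light closed tangles for as long as it can. In (a) it removes all of them, using Lemmas 3 and 1. In (b) it removes the known ones, and every light tangle that becomes known is stored forever. At most $2^w$ light tangles contain a given vertex, since a search from that vertex describes the tangle with one bit per outgoing edge. This gives the bounds on guesses and memory.

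Before each second recursive call, the algorithm removes a dominion of the opponent. Fix a bottom component $T$ of this dominion, and say that the second call is *heavy* if $T$ is not light. A path in the call tree has length at most $m$ and contains at most $m/w$ heavy calls. A connected part of the tree in which all second calls are heavy therefore has at most
$$(m+1)\sum_{i\le m/w}\binom mi\le(m+1)(ew)^{m/w}$$
nodes. In (a) every second call is heavy, which proves the bound.

In (b), if $T$ is light, then it became known for the first time during the current call, as it would otherwise have been removed at the start. There are at most $n2^w$ light tangles, and at most $n+1$ calls are active at any time. So at most $n(n+1)2^w$ second calls are not heavy. Cutting the tree at these calls proves the bound. ∎

*Proof of the upper bound in Theorem 1.* If $\rho\le10$, use the recursive algorithm. Otherwise $g$ or $\mu=\min(\log M,\sqrt m)$ is at least $2\rho/5$. Accordingly, apply (a) with $w=g$ or (b) with $w=\lfloor\mu\rfloor-1$. In the second case $2^w+1\le M$ and $w\le m/w$. The polynomial factor is absorbed because $\rho=O(m)$. ∎

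The run in (b) is produced by a deterministic algorithm. The run in (a) relies on making the right guesses.

## 5 Two Fault-Tolerant Counters

As in [10], each player has a binary counter. A bit is set when a tangle attracts a distraction of the opponent. This tangle must fit the values of the higher bits, and it cannot be learned while a lower distraction lures its owner away. We add three ingredients.

- Every bit has a second *stage*. Otherwise a solver could profit from setting the bit of one player while ignoring that of the other.
- Every vertex has $L$ copies, arranged in *columns* that vote along an expander. A few guesses then affect only a few columns.
- The higher bits are summarized in a word of an error-correcting code, with one symbol per column. A few guesses cannot forge another word, and a bit costs only $O(L)$ edges.

Let $N\ge2$, let $L\ge10^4(g+1)$ be a perfect square, and let $k=\lfloor L/20\rfloor$.

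**The expander.** Fix a $\Delta$-regular multigraph on the $L$ columns whose normalized adjacency matrix $A$ satisfies $\|Ay\|_2\le\|y\|_2/100$ for all $y\perp\mathbf 1$. A fixed power of the Margulis–Gabber–Galil graph has this property, with $\Delta$ an absolute constant [13, Section 8]. A set $S$ of columns is *$\theta$-dense outside $F$* if every $i\in S\setminus F$ has at least $\theta\Delta$ edges into $S$.

**Lemma 5.** *If $S$ is $\theta$-dense outside $F$, then $|S|\le2|F|$ or $|S|>(\theta-0.02)L$.*

*Proof.* Suppose that $x=|S|/L\le\theta-0.02$. The vector $A\mathbf 1_S-x\mathbf 1$ has squared norm at most $|S|/10^4$, and its entries on $S\setminus F$ are at least $0.02$. Hence $|S\setminus F|\le|S|/4$. ∎

**The code.** By the Gilbert–Varshamov bound there is a binary linear code of length $L$, dimension $2k$ and minimum distance above $0.3L$. Indeed, a Hamming ball of that radius has at most $2^{0.89L}$ points, and $2k\le0.1L$. Let $e_1,e_2,\dots$ run cyclically through a basis of the code. Any $2k$ consecutive vectors $e_j$ are independent.

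**Gadgets.** The game has a gadget $(j,\alpha,s)$ for each *level* $1\le j\le N$, *owner* $\alpha\in\{0,1\}$ and *stage* $s\in\{1,2\}$. The *blocker* of $(j,0,s)$ is $(j,1,s)$. The blocker of $(j,1,s)$ is $(j+1,0,2)$ if $j<N$, and there is none if $j=N$. In column $i$, the gadget $(j,\alpha,s)$ has the following vertices.

| Vertex | Owner | Priority | Successors |
|---|---|---|---|
| *head* $\mathbf d_i$ | $\alpha$ | $2(N-j)+3-\alpha$ | $\mathbf x_i$; a $0.5$-vote on the heads |
| $\mathbf x_i$ | $\alpha$ | $0$ | $\mathbf u_i^0$; $\mathbf u_i^1$ |
| $\mathbf u_i^b$ for $b=0,1$ | $\bar\alpha$ | $0$ | $\mathbf z_i$; the rail $\mathbf r^b_{j,i}$; if $s=2$, head $i$ of $(j,\alpha,1)$ |
| $\mathbf z_i$ | $\alpha$ | $\alpha$ | a $0.95$-vote on the vertices $\mathbf x$; head $i$ of the blocker, if any |

A *$\theta$-vote* consists of one vertex for each set of $\lceil\theta\Delta\rceil$ expander edges at $i$. This vertex belongs to $\bar\alpha$ and has priority $0$. Its successors are the indicated vertices of the same gadget in the columns at the other ends of those edges. A set of columns that meets the successors of every vertex of the vote receives at least $(1-\theta)\Delta$ edges from $i$.

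The heads are the distractions. Their priority has the parity of $\bar\alpha$ and exceeds all priorities in the blocker. The vertices $\mathbf x,\mathbf u,\mathbf z$ and the votes of the vertices $\mathbf z$ form the *ring* of the gadget. The owner wins every cycle in the ring.

**Rails.** The rail $\mathbf r^b_{1,i}$ has priority $2N+2+b$ and only a self-loop. For $j<N$, consider the Boolean function
$$\varphi^b_{j,i}(r^0,r^1,a^0,a^1)=\begin{cases}r^0&\text{if }r^0=r^1,\\ a^0&\text{if }r^0\ne r^1\text{ and }a^0=a^1,\\ r^b\oplus(a^1\cdot e_j(i))&\text{otherwise.}\end{cases}$$
It is nonconstant and monotone, since raising an unequal pair of inputs turns it into $(1,1)$. Let $r^0,r^1$ stand for the rails $\mathbf r^0_{j,i},\mathbf r^1_{j,i}$, and let $a^\alpha$ stand for head $i$ of $(j,\alpha,1)$. The rail $\mathbf r^b_{j+1,i}$ belongs to Odd and has one successor for each minimal true input of $\varphi^b_{j,i}$. That successor belongs to Even and has edges to the variables that are $1$ in this input. All these vertices have priority $0$ and lie in column $i$.

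This defines a game $G_{N,L}$ of bounded out-degree with at most $C_0NL$ edges, for an absolute constant $C_0$.

**Definition 2.** For a codeword $h$, a *key for $h$* of the gadget $(j,\alpha,s)$ is an $\alpha$-tangle inside its ring that contains $\mathbf u_i^{h(i)\oplus\alpha}$ for at least $0.85L$ columns $i$.

When the higher levels are summarized by $h$, the intended progression of level $j$ is as follows.

| Bit $j$ | Event |
|---|---|
| 0 | The levels after $j$ count to the end, starting from $h$ |
| | Keys of $(j,1,1)$ and then of $(j,0,1)$ are learned |
| 1 | The levels after $j$ count to the end, starting from $h+e_j$ |
| | Keys of $(j,1,2)$ and then of $(j,0,2)$ are learned |

## 6 Analysis

Fix a run on $G_{N,L}$ with $g$ guesses. We first show that a single descent cannot skip a step of this progression, and then count moves.

### 6.1 Labels and justifications

Within a descent, a vertex is *present* until it is removed. It then gets as *label* the player whose attractor removed it. The highest vertices in a trust move are *trusted*, the chosen vertex in a guess move is *guessed*, and vertices of both kinds are *assumed*.

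The *justification graph* $J_\beta$ has the vertices with label $\beta$. Assumed vertices have no outgoing edges in it. Every other vertex of $\bar\beta$ keeps all its edges. Every other vertex of $\beta$ keeps one edge: that of the attracted tangle if it lies in that tangle, and that of the attractor strategy otherwise. We call a tangle *used* if it is a subtangle of a tangle attracted in the current descent.

**Lemma 6.** *At every point of a descent:*

*(a) No present vertex has a successor labelled with its owner.*

*(b) Edges of $J_\beta$ lead to vertices with label $\beta$ that were removed no later. Every strongly connected induced subgraph of $J_\beta$ with a cycle is a used $\beta$-tangle. In particular, $\beta$ wins all cycles of $J_\beta$.*

*(c) A vertex that is not assumed has the label of its owner if and only if some successor has that label. It has the other label if and only if all its successors do.*

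*Proof.* Part (a) holds because attractors are removed in full.

When a vertex of $\bar\beta$ that is not assumed gets label $\beta$, its present successors are removed with it, and its other successors have label $\beta$ by (a). This gives the first claim of (b). A cycle of $J_\beta$ is therefore removed in one move. Within that move, edges from added vertices lead to vertices earlier in the attractor, and edges from the tangle stay in the tangle. So the cycle lies in the attracted tangle, and (b) follows.

For (c), a vertex of $\gamma$ that is not assumed is in one of three cases. If it has label $\gamma$, then so does a successor. If it has label $\bar\gamma$, then so do all successors. If it is present, then it has a present successor and none with label $\gamma$. These three conditions on the successors exclude each other. ∎

The *bottom* $U^*$ of a descent is its first subgame without priorities above $1$. In Sections 6.2 and 6.3 we fix a descent at the moment it reaches its bottom. Only heads and rails of level 1 have been trusted, and all of these vertices are labelled. The other rails are then labelled too, since they lead acyclically to these vertices. In a column without guessed vertices, $\mathbf r^b_{1,i}$ has label $b$, and by Lemma 6(c) the labels of the later rails are computed by the functions $\varphi$.

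### 6.2 Guesses do not spread

We first show that few heads can be taken from their owner without trusting them.

**Lemma 7.** *Let $\Gamma=(j,\bar\beta,s)$ be a gadget with $f$ guessed vertices. Let $X$ be a set of vertices with label $\beta$ that contains no trusted vertex of $\Gamma$ and contains the $J_\beta$-successors of its vertices in $\Gamma$. Call column $i$ exceptional if*

- *it has a guessed vertex in $\Gamma$, or*
- *$X$ contains both $\mathbf r^0_{j,i}$ and $\mathbf r^1_{j,i}$, or*
- *$s=2$ and $X$ contains head $i$ of $(j,\bar\beta,1)$.*

*If at most $0.01L$ columns are exceptional, then $X$ contains at most $2f$ heads of $\Gamma$.*

*Proof.* Let $R=\{i:\mathbf x_i\in X\}$. For $i\in R$ that is not exceptional, choose $b$ with $\mathbf r^b_{j,i}\notin X$. In $J_\beta$ the vertex $\mathbf x_i$ has an edge to $\mathbf u^b_i$, whose edge can only go to $\mathbf z_i$. From $\mathbf z_i$ there are edges to the whole vote. So $\mathbf x_i$ reaches $\mathbf x_{i'}$ inside the ring for at least $0.05\Delta$ of the expander edges $ii'$.

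These paths form no cycle, since $\bar\beta$ wins the cycles of the ring. We can therefore order $R$ so that every prefix is $0.05$-dense outside the exceptional columns. By Lemma 5, no prefix has size in the interval $(0.02L,0.03L]$. Hence $|R|\le0.02L$.

Let $S$ be the set of columns whose head in $\Gamma$ lies in $X$. If $i\in S$ has no guessed vertex in $\Gamma$, then $X$ contains $\mathbf x_i$ and the whole vote of $\mathbf d_i$. Thus $|S|\le0.03L$, and $S$ is $0.5$-dense outside at most $f$ columns. Lemma 5 gives $|S|\le2f$. ∎

A *state* is a codeword or one of the two values *tilted to $0$* and *tilted to $1$*. Column $i$ *shows* the codeword $h$ at level $j$ if $\mathbf r^b_{j,i}$ has label $b\oplus h(i)$ for both $b$. It shows the state tilted to $\beta$ if both rails have label $\beta$.

Let $f(\Gamma)$ be the number of guessed vertices in $\Gamma$ and its blocker. Suppose that level $j$ has been given a codeword $h_j$ as its state. We call $\Gamma=(j,\alpha,s)$

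- *unset* if at most $10f(\Gamma)$ of its heads have label $\alpha$;
- *set* if all but at most $10f(\Gamma)$ of its heads have label $\alpha$, and a key of $\Gamma$ for $h_j$ is used.

**Lemma 8.** *There are states $h_1=0,h_2,\dots,h_N$ such that all but at most $21g$ columns show $h_j$ at level $j$, with the following properties.*

*(a) If $h_j$ is tilted to $\bar\alpha$, then at most $42g$ heads of $(j,\alpha,s)$ have label $\alpha$.*

*(b) If $h_j$ is a codeword, then each of $(j,0,1)$, $(j,0,2)$ and $(j,1,1)$ is set or unset. If $(j,0,1)$ is set, then $(j,1,2)$ is also set or unset.*

*(c) Let $j<N$. If $h_j$ is tilted, then $h_{j+1}=h_j$. Otherwise $h_{j+1}$ is $h_j$ if both gadgets of level $j$ and stage 1 are unset, is $h_j+e_j$ if both are set, and is tilted to $\alpha$ if only that of $\alpha$ is set.*

*Proof.* We use induction on $j$, together with a set $B_j$ of columns outside which $h_j$ is shown. Let $B_1$ be the columns that contain a guessed vertex anywhere in the game. Once (b) is proved for level $j$, define $h_{j+1}$ by (c). If $h_j$ is tilted, let $B_{j+1}=B_j$. Otherwise add to $B_j$ the at most $10f(\Gamma)$ deviating columns of each of the two gadgets $\Gamma$ of stage 1.

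By the definition of $\varphi$, the columns outside $B_{j+1}$ show $h_{j+1}$. A guessed vertex counts towards $f(\Gamma)$ for at most two gadgets of stage 1, so always $|B_j|\le g+20g$. It remains to prove (a) and (b) for level $j$.

Fix $\Gamma=(j,\alpha,s)$ and let $p$ be the priority of its heads. Let $J$ be $J_\alpha$ without the edges that leave vertices of priority above $p$. As $p$ has the parity of $\bar\alpha$, no cycle of $J$ passes through a head of $\Gamma$. List the heads of $\Gamma$ with label $\alpha$ so that, in $J$, each reaches only earlier ones.

For a number $\nu$ to be chosen, let $S$ be the columns of the first $\nu$ heads, and let $X$ be the set of vertices reachable from these heads in $J$. The heads of $\Gamma$ in $X$ are exactly these $\nu$ heads. Hence:

> (∗) $S$ is $0.5$-dense outside the columns $i$ that have a guessed vertex in $\Gamma$ or satisfy $\mathbf x_i\in X$.

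Moreover, $X$ contains no trusted vertex of priority below $p$. By Lemma 6(b), such a vertex would have been trusted while a head of $\Gamma$ was present.

*Proof of (a).* Outside $B_j$ both rails have label $\bar\alpha$, so $\mathbf x_i$ does not have label $\alpha$. If the list had $\nu=42g+1$ heads, then $S$ would be $0.5$-dense outside $B_j$, contradicting Lemma 5.

*Proof of (b).* Let $\Gamma$ be one of the gadgets in (b), and let $f=f(\Gamma)$. Suppose that $\Gamma$ is not unset, and take $\nu=10f+1$. We show in three steps that $\Gamma$ is set.

*Step 1: $X$ contains few heads of the blocker.* Suppose that there is a blocker, and let $j'$ be its level. We claim that $X$ contains both rails of level $j'$ in at most $10g+1$ columns outside $B_j$.

If $\alpha=0$, then $j'=j$ and these rails have different labels. If $\alpha=1$, then $j'=j+1$. Suppose that $X$ contains both rails in a column $i\notin B_j$. Then $\varphi^0_{j,i}$ and $\varphi^1_{j,i}$ are both true on the characteristic vector of $X$. As $X$ does not contain both rails of level $j$, it contains head $i$ of both $(j,0,1)$ and $(j,1,1)$. For $s=1$ this implies $i\in S$. For $s=2$ it happens in at most $10g$ columns, because $(j,0,1)$ is set. This proves the claim.

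We can now apply Lemma 7 to $(j',\bar\alpha,1)$, with at most $31g+1$ exceptional columns. We then apply it to $(j',\bar\alpha,2)$, with at most $33g+1\le0.01L$ exceptional columns. Let $F$ be the set of columns that have a guessed vertex in $\Gamma$ or whose head in the blocker lies in $X$. We obtain $|F|\le2f$, which also holds if there is no blocker.

*Step 2: a key is used.* Let $Y$ be a set of ring vertices of $\Gamma$ in $X$ that is closed under the edges of $J$ inside the ring, and let $R(Y)=\{i:\mathbf x_i\in Y\}$. For $i\in R(Y)\setminus F$, the edges of $J$ lead from $\mathbf x_i$ through $\mathbf z_i$ to a vertex of the vote and on to all its successors. So $R(Y)$ is $0.95$-dense outside $F$, and
$$|R(Y)|\le4f\quad\text{or}\quad|R(Y)|>0.93L .$$

Let $R$ be this set when $Y$ consists of all ring vertices of $\Gamma$ in $X$. If $|R|\le4f$, then (∗) and Lemma 5 give $\nu\le10f$, which is false. So $|R|>0.93L$. Build this $Y$ from the empty set by adding its strongly connected components, including trivial ones, from the bottom up. One of them, say $K$, must contain more than $0.93L-4f$ of the vertices $\mathbf x_i$.

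By Lemma 6(b), $K$ is a used $\alpha$-tangle. With $\mathbf x_i$ it contains some $\mathbf u^b_i$, and then $\mathbf r^b_{j,i}$ has label $\alpha$. Outside $B_j$ this means $b=h_j(i)\oplus\alpha$. Since $0.93L-25g\ge0.85L$, the tangle $K$ is a key for $h_j$.

*Step 3: almost all heads have label $\alpha$.* Consider the moment just after the last move that gave a head of $\Gamma$ the label $\alpha$. No head of $\Gamma$ has been trusted yet, and every $\mathbf x_i$ with $i\in R$ already has label $\alpha$. Let $Z$ be the columns whose head does not have label $\alpha$.

Take $i\in Z$ without a guessed vertex in $\Gamma$. By Lemma 6(c) we have $i\notin R$, and every vertex in the vote of $\mathbf d_i$ has a successor in a column of $Z$. So $|Z|\le0.07L+f$, and $Z$ is $0.5$-dense outside at most $f$ columns. Lemma 5 gives $|Z|\le2f$. ∎

### 6.3 Higher bits wait for lower bits

**Lemma 9.** *Let $j<N$, and suppose that a key of $\Gamma=(j,\alpha,s)$ for $h$ lies in $U^*$. Then $h=h_j$, and the following hold.*

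*(a) If no key of level $j$ for $h$ is used, then a key of $(j+1,0,2)$ for $h$ is used.*

*(b) If $s=2$ and no key of level $j$ and stage 2 for $h$ is used, then a key of $(j+1,0,2)$ for $h+e_j$ is used.*

*Proof.* In at least $0.85L$ columns, $\mathbf u_i^{h(i)\oplus\alpha}$ and $\mathbf z_i$ are present. By Lemma 6(a), in each of these columns

1. the rail $\mathbf r_{j,i}^{h(i)\oplus\alpha}$ has label $\alpha$;
2. the head of the blocker has label $\bar\alpha$;
3. if $s=2$, the head of $(j,\alpha,1)$ has label $\alpha$.

By 1, the state $h_j$ is not tilted to $\bar\alpha$. By 2 and Lemma 8(a), the state at the level of the blocker is not tilted to $\alpha$. Tilted states persist, so $h_j$ is not tilted to $\alpha$ either. Thus $h_j$ is a codeword. By 1 it agrees with $h$ in at least $0.85L-21g\ge0.7L$ positions, so $h_j=h$.

In case (a), both gadgets of level $j$ and stage 1 are unset, so $h_{j+1}=h$. Fact 3 excludes $s=2$, and fact 2 excludes $\Gamma=(j,0,1)$. Hence $\Gamma=(j,1,1)$. By 2 its blocker $(j+1,0,2)$ is not unset, so it is set.

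In case (b), suppose first that $\alpha=0$. By 3 the gadget $(j,0,1)$ is set. By 2 and Lemma 8(b), the blocker $(j,1,2)$ is then set, contrary to the hypothesis. So $\alpha=1$, and $(j,1,1)$ is set by 3. We saw that $h_{j+1}$ is not tilted to $1$, so $(j,0,1)$ is set as well, and $h_{j+1}=h+e_j$. By 2 the blocker $(j+1,0,2)$ is set. ∎

### 6.4 Counting moves

We say that a key is *held* if it is known, or is used, or lies in the bottom of the current descent once that bottom has been reached.

A key can become held only through the move that reaches a bottom, and only by lying in that bottom. Indeed, attract moves use known tangles. Before the bottom we have $\mathsf{pr}(U)\ge2$, while keys have priority at most $1$, so every key inside a learnable tangle is already known. After the bottom, all learnable tangles lie in $U^*$.

A *node* is a pair $(j,h)$ of a level and a codeword. For $j<N$, its *children* are $(j+1,h)$ and $(j+1,h+e_j)$. By the independence of the vectors $e_j$, a node has $2^t$ distinct descendants at each depth $t\le\min(2k,N-j)$. A node $(j,h)$ is *touched* if a key of level $j$ for $h$ is held, and *done* if such a key of stage 2 is held. Initially no node is touched.

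**Lemma 10.** *Let $j<N$.*

*(a) If $(j,h)$ is untouched at one time and done at a later time, then each of its children is done at some time in this interval.*

*(b) A move makes at most one new node of level $j$ touched.*

*(c) With memory $M$, at most $12M$ nodes of level $j$ are touched at any time.*

*(d) In a solving run, $(1,0)$ is done at some time.*

*Proof.* For (a), apply Lemma 9(a) to the first move of the interval that makes the node touched, and Lemma 9(b) to the first move that makes it done. Their hypotheses hold because every key that is used after a move was held before it. Part (b) follows from $h=h_j$ in Lemma 9.

For (c), fix one of the four gadgets of level $j$. Two keys that are subtangles of one tangle follow the same strategy, so their codewords agree in at least $0.7L$ positions and are equal. A tangle that contains a key contains at least $0.85L$ of the $L$ vertices $\mathbf x_i$. Hence at most $2M$ stored tangles contain keys of the gadget.

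The tangles attracted before the bottom and the bottom itself are pairwise disjoint. At most one of these sets contains keys of the gadget, and it accounts for one codeword, by the previous argument or by Lemma 9. So at most $4(2M+1)\le12M$ nodes are touched.

For (d), consider the bottom of the last descent, where no vertex is assumed. Apply Lemma 7 to the set of all vertices with label $1$, first for $(1,0,1)$ and then for $(1,0,2)$. It shows that all heads of $(1,0,2)$ have label $0$. This gadget is therefore set. ∎

**Lemma 11.** *If $N\le2k+2$ or $M\le2^{L/100}$, then every run with $g$ guesses and memory $M$ that solves $G_{N,L}$ has at least $2^{(N-2)/4}$ moves.*

*Proof.* By Lemma 10(a) and (d), every descendant of $(1,0)$ is done at some time. If $N\le2k+2$, there are $2^{N-2}$ such nodes at level $N-1$, and Lemma 10(b) gives the bound.

Now let $N>2k+2$ and $M\le2^{L/100}$. Call a node *fresh* if it has no touched descendant at depth less than $k$ and level less than $N$, where the node itself has depth $0$. For $j<N$, let $\tau(j)$ be the least length of an interval of the run in which a node of level $j$ goes from fresh to done. Then $\tau(j)\ge1$.

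Let $j+k<N$, and let a node of level $j$ be fresh at time $t_0$ and done at time $t$. Call its $2^k$ descendants at depth $k$ *targets*. By repeated use of Lemma 10(a), each target is done at some time in $[t_0,t]$. Distinct targets have disjoint sets of descendants at depth less than $k$. So by Lemma 10(c), at most $P=12kM$ targets fail to be fresh at any one time.

Let $t_{l+1}$ be the first time in $(t_l,t]$ at which a target that was fresh at $t_l$ is done, and let $t_q$ be the last time so defined. If a target is done at time $t'\in[t_0,t]$, then it is not fresh at the last $t_l\le t'$. Hence $(q+1)P\ge2^k$.

Since $k\ge500$ and $L<20(k+1)$, we have $2P\le2^{k/2}$, and so $q\ge2^{k/2}$. Each interval $[t_l,t_{l+1}]$ has length at least $\tau(j+k)$. This proves
$$\tau(j)\ge2^{k/2}\,\tau(j+k).$$
The node $(1,0)$ is fresh initially, so the length of the run is at least
$$\tau(1)\ge2^{(k/2)\lfloor(N-2)/k\rfloor}\ge2^{(N-k-1)/2}\ge2^{(N-2)/4}.\qquad∎$$

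*Proof of the lower bound in Theorem 1.* Let $L$ be the least perfect square that is at least $10^4\rho$, and let $N=\lfloor m/(C_0L)\rfloor$. For small enough $c$, there is nothing to prove if $N<2$. If $\log M\le\sqrt m$, then $M\le2^{L/100}$. Otherwise $L\ge10^4\sqrt m$, and so $N\le m/L\le k$. In both cases Lemma 11 applies. Since $L=O(\rho)$, we have $(N-2)/4\ge cm/\rho-1$. ∎

## 7 Discussion

Friedmann [11] and Gazda and Willemse [12] gave games of linear size on which the recursive algorithm takes exponential time. Benerecetti, Dell'Erba and Mogavero [5] constructed games that resist several improvements of that algorithm, including memoization. The closest earlier work is the Two Counters game [10], which gives the best bound we know of for delayed promotion, namely $2^{\Omega(\sqrt m)}$. We take three ideas from it: one counter per player, tangles that depend on the higher bits, and edges to lower distractions. These earlier bounds concern given algorithms, whereas Theorem 1 also covers optimal choices of which tangles to use or forget and which vertices to assume.

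Several of our tools come from elsewhere. Removing small dominions so that every second recursive call makes a large step is the idea of [14]. Justification graphs were used for parity games by Lapauw, Bruynooghe and Denecker [15]. Protecting a computation by bundles of copies goes back to von Neumann [18], and restoring the bundles with expanders to Pippenger [19]. Lemma 11 is a pebbling argument in the style of Lengauer and Tarjan [17]. Trade-offs of a similar kind for resolution, in which exponential memory is needed to save time, are due to Beame, Beck and Impagliazzo [1].

The scope of the lower bound is fixed by Definition 1. It does not restrict the quasi-polynomial recursive algorithms [16], which discard whole sets of vertices without proof and do not justify their answer by tangles. It does show that a solver which builds such a justification by the learning rule can be polynomial only if it assumes almost linearly many vertices at once.

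The constants in our construction are very large, so the games are not meant as benchmarks. We leave open which side of the factor $\log\rho$ in Theorem 1 is correct.
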